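\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\begin{document}

\title{{\LARGE \textbf{An Exact Two-Instant Safety Condition for Decentralized Optimal Merging of Connected and Automated Vehicles}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a Connected and Automated Vehicle (CAV) that minimizes travel time and energy on its way to a merging point may ignore its speed-dependent rear-end safety constraint. Existing conditions are only sufficient, and they require the preceding CAV to be unconstrained too. We let the preceding CAV follow any optimal solution of its own problem, with the same objective and limits and with any constraints active, and assume that it holds its speed after merging. If crossing the control zone takes at least three reaction times, we prove that the trajectory planned without the safety constraint is safe throughout if and only if it is safe at entry and at one other explicit instant. Entry speeds are arbitrary, the speed and acceleration limits may be active, and the constant three cannot be lowered. A weaker, sufficient condition is obtained for general objectives whose optimum without safety constraints is unique and does not brake. Numerical examples compare the exact minimum headways with the original sufficient condition.
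\end{abstract}

\section{INTRODUCTION}

Coordinating traffic at a highway merge requires each vehicle to balance delay against energy while keeping a safe distance from the vehicle ahead. In the decentralized framework of Xiao and Cassandras \cite{Xiao2018}, each CAV solves an optimal control problem when it enters a Control Zone (CZ) that ends at the Merging Point (MP). The solution is elementary if the rear-end safety constraint is inactive. Otherwise, constrained and unconstrained arcs must be pieced together, recursively along the lane \cite{Xiao2018,Zhang2019}, or the unconstrained solution must be corrected with control barrier functions \cite{XiaoBelta2021}. It is therefore important to know on arrival which case applies.

Theorem 1 of \cite{Xiao2018} gives a sufficient condition. If a CAV and its predecessor both use the unconstrained optimal control, the follower is safe provided that it enters no faster than the predecessor did and at least $\varphi+\delta/v^0$ time units later. Here $\varphi$ is the reaction time, $\delta$ is the standstill distance and $v^0$ is the follower's entry speed. The subsequent papers \cite{Xiao2019,Xiao2021} admit a faster follower at the price of a longer headway, and add conditions that keep the vehicle limits inactive. These safety conditions remain sufficient only, and they concern an unconstrained predecessor.

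Related questions have been studied for other road geometries. Entry conditions that preserve a rear-end distance are derived in \cite{Malikopoulos2018} for intersections and in \cite{Malikopoulos2016} for speed reduction zones. The activation of speed and acceleration limits for a single vehicle is analyzed in \cite{Meng2022,Mahbub2021,Tzortzoglou2026}.

In this paper, we give a necessary and sufficient condition. Unlike those of \cite{Xiao2018,Xiao2019,Xiao2021}, it allows active vehicle limits and an optimal predecessor with any number of constrained arcs. It uses only three numbers from the predecessor: its current position, its merging time and its merging speed. We require that both CAVs share their objective and limits, that the predecessor holds its speed past the MP, and that one of three mild inequalities holds, for instance that the travel time is at least $3\varphi$. We show that the constant $3$ is sharp. We also extend the safety guarantee of \cite[Theorem 1]{Xiao2018} to general objectives with a unique, non-braking optimum.

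Two of our tools are borrowed. Writing the squared speed as a function of position is a standard convexification in speed planning \cite{Lipp2014}. Comparing optimizers through their pointwise minimum and maximum is classical \cite{Topkis1978}, and the lattice structure of speed profiles is used in \cite{Consolini2020}. We combine them with a tangency property of the safety boundary (Lemma 3), which is what makes the condition exact.

Section II states the merging problem. Section III contains the results and their proofs. Section IV gives numerical examples, and Section V concludes.

\section{PROBLEM FORMULATION}

We use the model of \cite{Xiao2018}. Two single-lane roads of length $L$ meet at the MP, and CAVs are indexed and merged in their order of arrival. CAV $i$ enters at time $t_i^0$ with position $0$ and speed $v_i^0$, and moves according to
\begin{equation}
\dot x_i=v_i,\qquad \dot v_i=u_i. \label{dyn}
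\end{equation}
It reaches position $L$ at a free time $t_i^m$, with merging speed $V_i:=v_i(t_i^m)$. The position of every CAV is defined and nondecreasing at all times after its entry. We write $p$ for the CAV immediately ahead of $i$ in its lane, and $r_+:=\max\{r,0\}$.

\textbf{Constraint 1} (Rear-end safety): For given $\varphi>0$ and $\delta\ge0$,
\begin{equation}
x_p(t)-x_i(t)\ge\varphi v_i(t)+\delta,\quad t\in[t_i^0,t_i^m]. \label{safe}
\end{equation}

\textbf{Constraint 2} (Safe merging):
\begin{equation}
x_{i-1}(t_i^m)-L\ge\varphi V_i+\delta. \label{merge}
\end{equation}

\textbf{Constraint 3} (Vehicle limits): With $v_{min}>0$ and $u_{min}<0<u_{max}$,
\begin{equation}
v_{min}\le v_i\le v_{max},\qquad u_{min}\le u_i\le u_{max}. \label{lim}
\end{equation}

\textbf{Problem Formulation.} Given $v_i^0\in[v_{min},v_{max}]$, CAV $i$ solves
\begin{equation}
\min_{u_i,\,t_i^m}\ \int_{t_i^0}^{t_i^m}\Big(\beta+\frac12u_i^2(t)\Big)dt \label{prob}
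\end{equation}
subject to (\ref{dyn})--(\ref{lim}), omitting any constraint that refers to an absent vehicle. The weight $\beta>0$ and the limits are common to all CAVs. The case $\beta=0$ is treated in Remark 2.

The \emph{free problem} is (\ref{prob}) without (\ref{safe}) and (\ref{merge}), but with (\ref{lim}). Its solutions, from any initial position in $[0,L)$ and any admissible speed, are called \emph{free trajectories}. Our goal is to decide when the free trajectory of CAV $i$ satisfies (\ref{safe}).

\vspace{1ex}\textbf{Assumption 1:} CAV $p$ follows a global minimizer of its own problem (\ref{prob}). Any of its constraints may be active.

\vspace{1ex}\textbf{Assumption 2:} CAV $p$ holds the speed $V_p$ after $t_p^m$.\vspace{1ex}

Assumption 2 is taken from \cite{Xiao2018}. It matters only until $t_i^m$, since later motion does not enter (\ref{safe}).

\section{DECENTRALIZED FRAMEWORK}

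Since speeds are positive, a trajectory on $[a,L]$ is described, up to its starting time, by its \emph{profile} $\omega(x)$, the speed at position $x$. The function $e=\omega^2/2$ is Lipschitz, $e'=u$ almost everywhere, and the cost is
\begin{equation}
J(\omega)=\int_a^L\Lambda(e,e')\,dx,\quad \Lambda(e,u):=\frac{\beta+u^2/2}{\sqrt{2e}}. \label{cost}
\end{equation}
The limits (\ref{lim}) are interval constraints on $e$ and $e'$, and a profile that satisfies them is \emph{admissible}. We write $\omega_p$ for the profile of CAV $p$, and $\tau_p(x)$ for the time at which it passes position $x\ge0$.

\subsection{Free Trajectories and a Comparison Principle}

The arc structure in the first lemma is familiar \cite{Xiao2018,Meng2022,Tzortzoglou2026}. We include a proof because we need global optimality and uniqueness. For $r\le1$, define the nonincreasing function
\[
f(r):=\min\big\{u_{max},\sqrt{2\beta(1-r)}\big\}.
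\]

\textbf{Lemma 1:} From any position $a<L$ and speed $w\in[v_{min},v_{max}]$, the free problem has exactly one solution. An admissible trajectory with merging speed $V$ is this solution if and only if
\begin{equation}
u(t)=\min\{u_{max},k(t^c-t)_+\},\qquad k=\beta/V, \label{free}
\end{equation}
where either $t^c=t^m$, or $t^c<t^m$ and $V=v_{max}$. Along it, $u=f(v/V)$.\vspace{1ex}

\emph{Proof:} Where $0<u<u_{max}$, (\ref{free}) gives $v=V-k(t^c-t)^2/2$, so $u^2=2\beta(1-v/V)$. Hence $u=f(v/V)$ throughout. The distance needed to accelerate from $w$ to $V$ is $V^2\int_{w/V}^1 r\,dr/f(r)$, which is continuous and increasing in $V$ and vanishes at $V=w$. Either it equals $L-a$ for some $V\le v_{max}$, or we take $V=v_{max}$ and finish at that speed. Thus a trajectory of the stated form exists. If $w=v_{max}$, we take $t^c$ to be the starting time.

We have $\Lambda_{uu}>0$, and the Hessian of $\Lambda$ has determinant $(3\beta+u^2/2)/(2e)^3>0$. So (\ref{cost}) is strictly convex in $e$, and the admissible $e$ form a convex set. It remains to show that, at a trajectory of the stated form,
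\begin{equation}
\int_a^L\Big(\frac uv\,\xi'-\frac{\beta+u^2/2}{v^3}\,\xi\Big)dx\ge0 \label{var}
\end{equation}
whenever $e+\xi$ is admissible and $\xi(a)=0$.

For $t\le t^c$, let $\lambda:=k(t^c-t)$. The quantity $\lambda u-u^2/2+kv$ has derivative $(\lambda-u)\dot u=0$ and equals $\beta$ at $t^c$. Therefore
\[
\frac{d}{dx}\frac{\lambda}{v}=-\frac{kv+\lambda u}{v^3}=-\frac{\beta+u^2/2}{v^3}.
\]
Integrating by parts, the contribution of $[a,x(t^c)]$ to (\ref{var}) is $\int(u-\lambda)\xi'/v\,dx$. This is nonnegative, because $u\ne\lambda$ only where $u=u_{max}<\lambda$, and $\xi'\le0$ there. On the remaining interval, if any, $u=0$ and $v=v_{max}$, so $\xi\le0$ and the contribution is again nonnegative. \hfill$\blacksquare$\vspace{1ex}

The next lemma contains everything we use about the optimality of the predecessor.

\vspace{1ex}\textbf{Lemma 2:} Under Assumption 1, let $\omega$ be a free profile on $[a,L]$ with merging speed $W$.

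(a) If $\omega_p(a)\le\omega(a)$, then $\omega_p\le\omega$ on $[a,L]$.

(b) If $\omega_p(a)<\omega(a)$, and $\omega<W$ on $[a,b)$ for some $b\in(a,L]$, then $\omega_p(b)<\omega(b)$.\vspace{1ex}

\emph{Proof:} (a) On $[a,L]$, let $\omega^-:=\min\{\omega_p,\omega\}$ and $\omega^+:=\max\{\omega_p,\omega\}$. At almost every position, the pairs $(e,e')$ of $\omega^-$ and $\omega^+$ are those of $\omega_p$ and $\omega$ in some order. Hence both new profiles are admissible, and on $[a,L]$
\begin{equation}
J(\omega^-)+J(\omega^+)=J(\omega_p)+J(\omega). \label{mod}
\end{equation}
Let CAV $p$ switch to $\omega^-$ at position $a$. It then reaches each position no earlier and no faster than before. The CAVs ahead of it have nondecreasing positions, so its constraints (\ref{safe}) and (\ref{merge}) still hold. Optimality gives $J(\omega^-)\ge J(\omega_p)$, and (\ref{mod}) gives $J(\omega^+)\le J(\omega)$. Since $\omega^+(a)=\omega(a)$, uniqueness in Lemma 1 implies $\omega^+=\omega$.

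(b) Let $\tilde\omega$ be the free profile with $\tilde\omega(a)=\omega_p(a)$. The proof of (a) also applies with $\tilde\omega$ in place of $\omega_p$, so $\omega_p\le\tilde\omega\le\omega$. Suppose that $\tilde\omega(b)=\omega(b)$. By uniqueness the two profiles agree on $[b,L]$, so both have merging speed $W$. Both are below $W$ on $[a,b)$, and Lemma 1 yields
\[
\int_{\tilde\omega(a)}^{\omega(b)}\frac{r\,dr}{f(r/W)}=b-a=\int_{\omega(a)}^{\omega(b)}\frac{r\,dr}{f(r/W)}.
\]
This contradicts $\tilde\omega(a)<\omega(a)$. \hfill$\blacksquare$

\subsection{The Safety Boundary}

From now on, CAV $i$ follows its free trajectory. We abbreviate
\[
V:=V_i,\quad k:=\beta/V,\quad T:=t_i^m-t_i^0,\quad s_1:=u_{max}/k,
\]
let $t^c$ be its time in (\ref{free}), and set $t_i^0=0$ in Lemma 3 and in the proofs of Theorems 1 and 2. Constraint (\ref{safe}) reads $x_p\ge y$, where
\[
y(t):=x_i(t)+\varphi v_i(t)+\delta
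\]
is the \emph{safety boundary}. Its speed $\dot y=v_i+\varphi u_i\ge v_{min}$ is continuous, and
\begin{equation}
\ddot y=\begin{cases}u_{max},& t<t^c-s_1,\\ k(t^c-t-\varphi),& t^c-s_1<t<t^c,\\ 0,& t>t^c.\end{cases} \label{ydd}
\end{equation}
Thus $\dot y$ is unimodal. It increases strictly until time $t^c-\min\{\varphi,s_1\}$, decreases strictly to the value $V$ at $t^c$, and then stays constant. Some of these phases may be absent. If $V<v_{max}$, then $t^c=t_i^m$, and for $0\le s\le\min\{s_1,T\}$
\begin{equation}
\begin{aligned}
y(t_i^m-s)&=L+\delta+V(\varphi-s)-\tfrac k6s^2(3\varphi-s),\\
\dot y(t_i^m-s)&=V+\tfrac k2s(2\varphi-s).
\end{aligned}\label{yexp}
\end{equation}

We now show that a free trajectory tangent to the boundary inside the CZ cannot have been ahead of the boundary at entry.

\vspace{1ex}\textbf{Lemma 3:} Let $t_b\in(0,t^c)$ satisfy $y(t_b)<L$ and $w:=\dot y(t_b)\le v_{max}$. Let $q$ be the free trajectory with $q(t_b)=y(t_b)$ and $\dot q(t_b)=w$. Denote its merging speed by $W$, and extend it to all times by
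\[
\ddot q=\min\{u_{max},\kappa(t_q-t)_+\},\qquad\kappa:=\beta/W,
\]
where $t_q\ge t_b$ is the time at which it attains $W$. If $T\ge3\varphi$, or $\delta\ge k\varphi^3/3$, or $t_q\le T-\varphi$, then
\begin{equation}
q(0)\le y(0),\qquad \dot q(0)\ge\dot y(0). \label{tan}
\end{equation}

\emph{Proof:} There are two cases.

\emph{Case 1}: $W\le V$. Then $w\le V$. Since $\dot y>V$ before $t^c$ on its decreasing phase, $[0,t_b]$ lies in the increasing phase. There, either $\ddot y=u_{max}$, or $\ddot y>0$ and direct substitution gives
\[
\ddot y^2=2\beta(1-\dot y/V)+k^2\varphi^2.
\]
Hence $\ddot y\ge f(\dot y/V)\ge f(\dot y/W)$, while $\ddot q=f(\dot q/W)$. For $0\le t<t_b$, it follows that
\[
\int_{\dot y(t)}^w\frac{dr}{f(r/W)}\ge t_b-t=\int_{\dot q(t)}^w\frac{dr}{f(r/W)}.
\]
So $\dot q\ge\dot y$ on $[0,t_b]$, which implies (\ref{tan}).

\emph{Case 2}: $W>V$. Then $V<v_{max}$, $t^c=T$ and $\kappa<k$. Put $s_b:=T-t_b$, $\eta:=T-t_q\le s_b$, and
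\[
\begin{aligned}
F(s)&:=y(T-s)-q(T-s),\\
E(s)&:=k(s-\varphi)-\kappa(s-\eta).
\end{aligned}
\]
We have $F(s_b)=F'(s_b)=0$, and must show that $F(T)\ge0$ and $F'(T)\ge0$. The function $E$ is increasing, and on $[\eta_+,T]$
\begin{equation}
F''(s)=\begin{cases}\max\{k(s-\varphi)-u_{max},E(s)\},& s<s_1,\\ \big(u_{max}-\kappa(s-\eta)\big)_+,& s>s_1.\end{cases} \label{Fdd}
\end{equation}
If $s_b\ge s_1$ or $E(s_b)\ge0$, then $F''\ge0$ on $[s_b,T]$ and we are done. Assume from now on that $s_b<s_1$ and $E(s_b)<0$.

\emph{Step 1: the zero of $E$.} By (\ref{Fdd}), $F$ is concave on $[\eta_+,s_b]$, so $F\le0$ and $F'\ge0$ there. If $\eta\le0$, this gives $y(T)\le q(T)\le q(t_q)\le L$, whereas $y(T)=L+\varphi V+\delta$. Hence $\eta>0$, $y(t_q)\le L$ and $\dot y(t_q)\le W$. Moreover, $k(\eta-\varphi)=E(\eta)<0$, so $d:=\varphi-\eta>0$. By (\ref{yexp}),
\begin{equation}
\begin{aligned}
\delta+Vd&\le\tfrac k6\eta^2(3\varphi-\eta),\\
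W-V&\ge\tfrac k2\eta(2\varphi-\eta).
\end{aligned}\label{two}
\end{equation}
As $0<\eta<\varphi$, we have $t_q>T-\varphi$, and (\ref{two}) gives $\delta<k\varphi^3/3$. The hypothesis of the lemma therefore leaves $T\ge3\varphi$. Writing $E(s)=(k-\kappa)(s-\varphi)-\kappa d$, we see that the zero $s_*>s_b$ of $E$ satisfies
\begin{equation}
s_*-\varphi=\frac{Vd}{W-V}\le\frac{\eta(3\varphi-\eta)}{3(2\varphi-\eta)}\le\frac{2\eta}3. \label{root}
\end{equation}
In particular, $s_*<3\varphi$, so $F''\ge0$ on $[3\varphi,T]$. It now suffices to prove that $F(3\varphi)\ge0$ and $F'(3\varphi)\ge0$.

\emph{Step 2: no saturation.} Let $F_0$ be the cubic with $F_0''=E$ and $F_0(s_b)=F_0'(s_b)=0$. Then
\begin{equation}
\begin{aligned}
F_0(s_b+r)&=\tfrac12r^2E(s_b+r/3),\\
F_0'(s_b+r)&=rE(s_b+r/2).
\end{aligned}\label{cubic}
\end{equation}
For $r=3\varphi-s_b$, (\ref{root}) gives $s_b+r/3=\varphi+2s_b/3\ge s_*$. Thus $F_0(3\varphi)\ge0$ and $F_0'(3\varphi)\ge0$. For $s_b\le s<s_1$, we have $\kappa(s-\eta)<u_{max}$, so $F''=E$. This completes the proof if $s_1\ge3\varphi$.

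\emph{Step 3: saturation.} Let $\rho:=3\varphi-s_1\in(0,3\varphi)$. For $s>s_1$, (\ref{Fdd}) gives $F''-E\ge k(\varphi+s_1-s)$. Integrating,
\[
\begin{aligned}
F(3\varphi)&\ge F_0(3\varphi)+\tfrac k6\rho^2(3\varphi-\rho)\ge0,\\
F'(3\varphi)&\ge F_0'(3\varphi)+\tfrac k2\rho(2\varphi-\rho).
\end{aligned}
\]
The last expression is nonnegative if $s_1\ge\varphi$.

If $s_1<\varphi$, then CAV $i$ accelerates at the rate $u_{max}=ks_1\ge k\eta$ for a time longer than $2\varphi$. So $V\ge2\varphi k\eta$, and (\ref{two}) gives $d\le\eta/4$. The interval $(s_b,s_1)$ has length less than $d$, and on it $F''=E\ge E(\eta)=-kd$. For $s>s_1$, we have $F''(s)\ge k(s_1+\eta-s)_+$. Since $s_1+\eta<3\varphi$,
\[
F'(3\varphi)\ge k\eta^2/2-kd^2>0.
\]
This completes Case 2. \hfill$\blacksquare$

\subsection{Exact Condition for the Safety Constraint}

\textbf{Definition 1:} The \emph{critical instant} $t^\dagger$ is the last $t\in[t_i^0,t_i^m]$ at which $v_i(t)+\varphi u_i(t)\ge V_p$. If there is no such $t$, then $t^\dagger:=t_i^0$.

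\vspace{1ex}\textbf{Theorem 1:} Under Assumptions 1--2, let CAV $i$ follow its free trajectory, and suppose that at least one of the following holds:
\[
\text{(A) } T\ge3\varphi,\quad \text{(B) } \delta\ge\frac{\beta\varphi^3}{3V},\quad \text{(C) } t_i^m-t_p^m\ge\varphi.
\]
Then the following statements are equivalent.

$(i)$ Constraint (\ref{safe}) holds for all $t\in[t_i^0,t_i^m]$.

$(ii)$ Constraint (\ref{safe}) holds at $t_i^0$ and at $t^\dagger$.

$(iii)$ $x_p(t_i^0)\ge\varphi v_i^0+\delta$, and either $y(t^\dagger)<L$ or
\begin{equation}
y(t^\dagger)\le L+V_p(t^\dagger-t_p^m). \label{test}
\end{equation}
Moreover, (\ref{safe}) is strict throughout if and only if it is strict at $t_i^0$ and at $t^\dagger$.\vspace{1ex}

\emph{Proof:} Clearly $(i)$ implies $(ii)$. If $y(t^\dagger)\ge L$, then by Assumption 2, (\ref{test}) is equivalent to (\ref{safe}) at $t^\dagger$. So $(ii)$ implies $(iii)$.

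For the remaining claims, define the time margin
\[
\sigma(t):=t-\tau_p(y(t)),\qquad \dot\sigma(t)=1-\frac{\dot y(t)}{\omega_p(y(t))}.
\]
It is continuously differentiable and has the same sign as $x_p-y$. Let $t_b$ be its last minimizer on $[0,T]$, and suppose that $\sigma(t_b)\le0$. We will show that
\begin{equation}
\sigma(0)\le\sigma(t_b),\quad\text{or}\quad t_b=t^\dagger\text{ and }y(t_b)\ge L. \label{claim}
\end{equation}
This proves both that $(iii)$ implies $(i)$ and the statement on strictness.

If $t_b=0$, then (\ref{claim}) is immediate. If $t_b=T$, then $y(T)>L$ and $0\ge\dot\sigma(T)=1-V/V_p$, so $t^\dagger=T$. Now let $0<t_b<T$ and $b:=y(t_b)$. Then
\[
\dot y(t_b)=\omega_p(b)\le v_{max}.
\]
Also $t_b<t^c$. Otherwise, $\dot y=v_{max}$ and $\dot\sigma\le0$ on $[t_b,T]$, and $t_b$ would not be the last minimizer.

\emph{Case 1}: $b\ge L$. Then $\dot y(t_b)=V_p$, and $\dot\sigma=1-\dot y/V_p$ on $[t_b,T]$. Since $\sigma(t)>\sigma(t_b)$ for all $t>t_b$, there are times arbitrarily soon after $t_b$ with $\dot y<V_p$. By unimodality, the set $\{t:\dot y(t)\ge V_p\}$ is an interval. Its right endpoint is therefore $t_b$, that is, $t_b=t^\dagger$.

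\emph{Case 2}: $b<L$. Let $q$ be the tangent free trajectory of Lemma 3, with profile $\omega$. By Lemma 2(a), $\omega_p\le\omega$ on $[b,L]$. Since $q$ attains its merging speed no later than it reaches $L$,
\[
t_q\le t_b+t_p^m-\tau_p(b)=t_p^m+\sigma(t_b)\le t_p^m.
\]
Thus (C) implies $t_q\le T-\varphi$, and Lemma 3 applies under each of (A), (B) and (C).

By (\ref{tan}), $\dot q\ge v_{min}$ on $[0,t_b]$, and $q$ passes $a:=y(0)$ at some time $t_a\in[0,t_b)$. By Lemma 1, $\omega$ is a free profile on $[x,L]$ for every $x\in[a,b)$. Furthermore, $\omega<W$ on $[a,b)$ because $t_b\le t_q$. As $\omega_p(b)=\omega(b)$, Lemma 2(b) gives $\omega_p(x)\ge\omega(x)$ for every such $x$. Therefore
\[
\tau_p(b)-\tau_p(a)\le\int_a^b\frac{dx}{\omega(x)}=t_b-t_a\le t_b,
\]
which says that $\sigma(0)\le\sigma(t_b)$. \hfill$\blacksquare$\vspace{1ex}

Changing $t_i^0$ only translates the free trajectory in time, so Theorem 1 determines the earliest safe entry time. Define
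\[
\Delta:=V_p-V,\quad \bar s:=\min\{\varphi,s_1,T\},\quad \bar\Delta:=\tfrac k2\bar s(2\varphi-\bar s).
\]
For $\Delta\le\bar\Delta$, let $s:=\varphi-\sqrt{\varphi^2-2\Delta_+/k}$.

\vspace{1ex}\textbf{Corollary 1:} Under Assumptions 1--2 and either (A) or (B), the free trajectory of CAV $i$ satisfies (\ref{safe}) if and only if $t_i^0\ge\max\{\theta_1,\theta_2\}$, where
\begin{equation}
\begin{aligned}
\theta_1&:=\tau_p(\varphi v_i^0+\delta),\\
\theta_2&:=t_p^m-T+\frac{\varphi V+\delta+\frac k6s^2(3\varphi-2s)}{V_p}.
\end{aligned}\label{theta}
\end{equation}
The term $\theta_2$ is omitted if $\Delta>\bar\Delta$, or if $\delta+V(\varphi-s)<\frac k6s^2(3\varphi-s)$.\vspace{1ex}

\emph{Proof:} Safety at entry means $t_i^0\ge\theta_1$. If $\Delta\le0$, then $s=0$, $t^\dagger=t_i^m$, and (\ref{test}) reads $t_i^0\ge\theta_2$. If $\Delta>0$, then $V<v_{max}$ and, by (\ref{yexp}), the maximum of $\dot y$ is $V+\bar\Delta$. So $t^\dagger=t_i^0$ if $\Delta>\bar\Delta$. Otherwise, $t^\dagger=t_i^m-s$ with $\Delta=ks(2\varphi-s)/2$, and substituting (\ref{yexp}) into $(iii)$ gives the result. \hfill$\blacksquare$\vspace{1ex}

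\textbf{Remark 1:} If the test is passed and (\ref{merge}) holds, then the free trajectory is the unique solution of (\ref{prob}). Otherwise, it is infeasible. Two cases of Theorem 1 are especially simple. If $V_p\le V_i$, it is enough to check (\ref{safe}) at entry and at the MP. If $V_p>V_i+\beta\varphi^2/(2V_i)$, safety at entry alone is enough. The hypotheses of \cite[Theorem 1]{Xiao2018} imply (C), by the last part of Theorem 3 below. Hence every pair of CAVs certified there with $\beta>0$ is certified here, for any length of the CZ.

\textbf{Remark 2:} If $\beta=0$, free trajectories are still unique and have constant speed. Lemma 2(a) then shows that $v_p$ is nonincreasing. So $x_p-y$ is concave, and (\ref{safe}) holds if and only if it holds at $t_i^0$ and $t_i^m$.\vspace{1ex}

The next theorem shows that hypotheses (A)--(C) cannot simply be dropped, and that the constant in (A) is the best possible.

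\vspace{1ex}\textbf{Theorem 2:} For every $\varphi>0$ and $c\in[2,3)$, there is an instance with $\delta=0$ and $T=c\varphi$, and with both CAVs on free trajectories, in which $(ii)$ and $(iii)$ hold but $(i)$ fails.\vspace{1ex}

\emph{Proof:} Fix $V>0$ and $T=c\varphi$, and take limits wide enough to be inactive. For small $k>0$, set $\beta=kV$, $v_i^0=V-kT^2/2$ and $L=VT-kT^3/6$. By Lemma 1, the free trajectory has travel time $T$ and merging speed $V$. By (\ref{yexp}), $y(T-s_L)=L$ for some $s_L\in(0,\varphi)$, and $s_L\to\varphi$ as $k\to0$.

For $s_b\in(s_L,\varphi)$ and $t_b=T-s_b$, use the notation of Lemma 3 and its proof. Then $W>w>V$, and $F=F_0$ on $[s_b,T]$. As $s_b\downarrow s_L$, we have $\eta\to s_L$, and both relations in (\ref{two}) become equalities in the limit. Hence
\[
s_*\to\varphi+\frac{s_L(3\varphi-s_L)}{3(2\varphi-s_L)}.
\]
Choosing first $k$ and then $s_b-s_L$ small, we make $s_b$ arbitrarily close to $\varphi$ and $s_*$ arbitrarily close to $5\varphi/3$. Since $c<3$, we may assume that $s_b+(T-s_b)/3<s_*$. By (\ref{cubic}), $q>y$ on $[0,t_b)$.

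Let CAV $p$ have no vehicle ahead, and let $x_p(t)=q(t-\varepsilon)$. For small $k$, its speed is close to $V$ across the CZ, so this is a free trajectory from position $0$, with $V_p=W$. On $[t_b,T]$ we have $\dot y\le w<W$, so $t^\dagger<t_b$, and $t^\dagger$ does not depend on $\varepsilon$. For small $\varepsilon>0$, (\ref{safe}) therefore holds at $0$ and $t^\dagger$, but fails at $t_b$. As before, $(ii)$ implies $(iii)$. \hfill$\blacksquare$

\subsection{General Objective Functions}

Lemma 3 relies on the quadratic energy term, but Lemma 2(a) does not. This yields a sufficient condition for other objectives, including those that depend on speed or on position along the road.

\vspace{1ex}\textbf{Theorem 3:} Replace the integrand in (\ref{prob}), for both CAVs, by a continuous function $\ell(x,v,u)$. Suppose that the free problem of CAV $i$ has a unique solution, that its speed is nondecreasing, and that CAV $i$ follows it. Let $h:=\varphi+\delta/v_i^0$. Under Assumptions 1--2, (\ref{safe}) holds if
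\begin{equation}
\begin{gathered}
t_i^0-t_p^0\ge h,\qquad t_i^m-t_p^m\ge h,\\
V_p(t_i^m-t_p^m)\ge\varphi V_i+\delta.
\end{gathered}\label{gen}
\end{equation}
If CAV $p$ follows a free trajectory and $v_i^0\le v_p^0$, then the first inequality in (\ref{gen}) implies the other two.\vspace{1ex}

\emph{Proof:} Identity (\ref{mod}) remains valid. Every tail of the profile $\omega_i$ of CAV $i$ is the unique free profile from its initial state, since another one could be spliced into $\omega_i$. So Lemma 2(a) holds with $\omega=\omega_i$, for every $a$. Hence $\omega_p>\omega_i$ on an initial interval, possibly empty, and $\omega_p\le\omega_i$ afterwards. The difference between the passing times of $i$ and $p$ at position $x$ has derivative $1/\omega_i-1/\omega_p$. It is therefore smallest at $x=0$ or $x=L$, and is at least $h$ everywhere.

Note that $hv_i(t)\ge\varphi v_i(t)+\delta$. If $t\le t_i^m-h$, then
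\[
x_p(t)\ge x_i(t+h)\ge x_i(t)+hv_i(t),
\]
which gives (\ref{safe}). If $t>t_i^m-h$, then $t>t_p^m$, and
\[
\begin{aligned}
x_p(t)-x_i(t)&\ge V_p(t-t_p^m)+v_i(t)(t_i^m-t)\\
&\ge\min\{V_p,v_i(t)\}(t_i^m-t_p^m).
\end{aligned}
\]
By (\ref{gen}) and $v_i(t)\le V_i$, this is at least $\varphi v_i(t)+\delta$.

For the last claim, $\max\{\omega_p,\omega_i\}$ is admissible for the free problem of CAV $p$. By (\ref{mod}), $\min\{\omega_p,\omega_i\}$ costs no more than $\omega_i$, so uniqueness gives $\omega_i\le\omega_p$. Thus $t_i^m-t_p^m\ge t_i^0-t_p^0\ge h$ and $V_p\ge V_i$, and (\ref{gen}) follows. \hfill$\blacksquare$

\section{NUMERICAL EXAMPLES}

We evaluate (\ref{theta}) with parameters from \cite{Xiao2018}: $L=400$ m, $\varphi=1.8$ s, $\delta=0$ and $\beta=8/3$. Hypothesis (A) holds in all cases below. In general, it holds whenever $L\ge3\varphi v_{max}$, which is $162$ m for $v_{max}=30$ m/s. At $V=30$ m/s, hypothesis (B) already holds for $\delta\ge0.18$ m.

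When the limits are inactive, the free trajectory satisfies \cite{Xiao2018}
\[
4V^4-3V^2(v_i^0)^2-V(v_i^0)^3=\tfrac92\beta L^2,\quad T=\frac{3L}{v_i^0+2V}.
\]
First, let CAV $p$ enter at time $0$ at $20$ m/s and follow its free trajectory, so that $t_p^m=15$ s and $V_p=30$ m/s. Table I lists the exact minimum entry headway. For a follower entering at $15$ m/s, it is $28\%$ below the headway required in \cite{Xiao2018}. The last three rows are outside the scope of that result.

\begin{table}[htb]
\caption{Minimum entry headway (speeds in m/s, times in s)}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$v_i^0$ & $V$ & $T$ & $\theta_1$ & $\theta_2$ & Exact & \cite{Xiao2018}\\\hline\hline
15 & 28.27 & 16.77 & 1.30 & omitted & 1.30 & 1.80\\\hline
19.8 & 29.92 & 15.07 & 1.69 & 1.73 & 1.73 & 1.80\\\hline
20 & 30.00 & 15.00 & 1.71 & 1.80 & 1.80 & 1.80\\\hline
23 & 31.34 & 14.00 & 1.95 & 2.88 & 2.88 & n/a\\\hline
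27 & 33.49 & 12.77 & 2.27 & 4.24 & 4.24 & n/a\\\hline
$27^{*}$ & 30.00 & 13.61 & 2.27 & 3.19 & 3.19 & n/a\\\hline
\end{tabular}\\[1ex]
$^{*}$With $v_{max}=30$ m/s active. Limits are inactive in the other rows.
\end{center}
\end{table}

Next, let the predecessor be constrained. We take as its optimal trajectory the one reported in \cite[Section III-B]{Xiao2018} for a CAV that enters at $1$ s at $20$ m/s and is delayed by (\ref{merge}). It has $t_p^m=16.6856$ s and $V_p=28.09$ m/s. For a follower entering at $20$ m/s, the binding term is $\theta_2=3.61$ s, so the minimum headway is $2.61$ s. The headway of $1.8$ s, which suffices behind a free predecessor with the same entry speed, is unsafe here.

\section{CONCLUSIONS}

We have characterized when a CAV can omit the rear-end safety constraint from its time and energy optimization. The predecessor must be optimal for the same objective and limits and must hold its merging speed, but its constraints may be active in any pattern. Under any one of the hypotheses (A)--(C), two explicit instants decide safety over the whole trajectory, and the travel time bound $3\varphi$ in (A) is sharp. The test does not construct the constrained optimum when it fails, and for general objectives we have obtained only a sufficient condition. Exact conditions for such objectives, and for predecessors that only approximately track an optimal trajectory, are left for future work.

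\begin{thebibliography}{99}

\bibitem{Consolini2020}
L.~Consolini, M.~Laurini, M.~Locatelli, and A.~Minari.
A solution of the minimum-time speed planning problem based on lattice theory.
{\em Journal of the Franklin Institute}, 357, 2020.

\bibitem{Lipp2014}
T.~Lipp and S.~Boyd.
Minimum-time speed optimisation over a fixed path.
{\em International Journal of Control}, 87(6):1297--1311, 2014.

\bibitem{Mahbub2021}
A.~M.~I. Mahbub and A.~A. Malikopoulos.
Conditions to provable system-wide optimal coordination of connected and automated vehicles.
{\em Automatica}, 131:109751, 2021.

\bibitem{Malikopoulos2018}
A.~A. Malikopoulos, C.~G. Cassandras, and Y.~J. Zhang.
A decentralized energy-optimal control framework for connected automated vehicles at signal-free intersections.
{\em Automatica}, 93:244--256, 2018.

\bibitem{Malikopoulos2016}
A.~A. Malikopoulos, S.~Hong, J.~Lee, and B.~B. Park.
Optimal control for speed harmonization of automated vehicles.
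arXiv:1611.04647, 2016.

\bibitem{Meng2022}
X.~Meng and C.~G. Cassandras.
Eco-driving of autonomous vehicles for nonstop crossing of signalized intersections.
{\em IEEE Transactions on Automation Science and Engineering}, 19(1):320--331, 2022.

\bibitem{Topkis1978}
D.~M. Topkis.
Minimizing a submodular function on a lattice.
{\em Operations Research}, 26(2):305--321, 1978.

\bibitem{Tzortzoglou2026}
F.~N. Tzortzoglou, L.~E. Beaver, and A.~A. Malikopoulos.
Closed-form characterization of constrained double-integrator optimal control.
arXiv:2604.13007, 2026.

\bibitem{Xiao2018}
W.~Xiao and C.~G. Cassandras.
Decentralized optimal merging control for connected and automated vehicles.
arXiv:1809.07916, 2018.

\bibitem{Xiao2019}
W.~Xiao and C.~G. Cassandras.
Conditions for improving the computational efficiency of decentralized optimal merging controllers for connected and automated vehicles.
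In {\em Proc. 58th IEEE Conference on Decision and Control}, 2019.

\bibitem{Xiao2021}
W.~Xiao and C.~G. Cassandras.
Decentralized optimal merging control for connected and automated vehicles with safety constraint guarantees.
{\em Automatica}, 123:109333, 2021.

\bibitem{XiaoBelta2021}
W.~Xiao, C.~G. Cassandras, and C.~A. Belta.
Bridging the gap between optimal trajectory planning and safety-critical control with applications to autonomous vehicles.
arXiv:2008.07632, 2020.

\bibitem{Zhang2019}
Y.~Zhang and C.~G. Cassandras.
Joint time and energy-optimal control of connected automated vehicles at signal-free intersections with speed-dependent safety guarantees.
arXiv:1903.05692, 2019.

\end{thebibliography}

\end{document}
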